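# On the Lévy concentration function of cubic Gaussian polynomials: sharp balance thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lévy concentration function
$$Q_S(\varepsilon):=\sup_{x\in\mathbb R}\mathbb P(x<S\le x+\varepsilon)$$
of a polynomial $S$ of degree three in finitely or countably many independent standard Gaussian variables. In degree two, Choudhary and Kuchibhotla obtained a bound linear in $\varepsilon$ under a balance condition on the eigenvalues. We determine how far this criterion extends.

Let the third chaos component of $S$ have variance one and largest directional influence $\theta\in(0,3]$. Allowing arbitrary lower order terms, the worst possible order of $Q_S$ is a step function of $\theta$. Its values are
$$\varepsilon,\quad \varepsilon\log^2(1/\varepsilon),\quad \varepsilon^{5/6},\quad \varepsilon^{3/4},\quad \varepsilon^{2/3},\quad \varepsilon^{1/2},\quad \varepsilon^{1/3},$$
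with jumps at $\theta=1,\frac65,\frac43,\frac32,2,3$. The constants are not explicit, but they depend only on the distance from $\theta$ to the next jump. Examples in three variables attain every nonlinear rate. We also show that a unit variance element of the third Wiener chaos with fourth moment below $9$ has a bounded density, and that $9$ is optimal. In degree four, no bound on $\theta$ gives a rate better than $\varepsilon^{1/2}$.

## 1 Introduction

Let $Z_1,Z_2,\dots$ be independent standard Gaussian variables. Second order $U$-statistics are approximated in distribution by sums $\sum_k\lambda_k(Z_k^2-1)+\mu_kZ_k$. Choudhary and Kuchibhotla (2026) bound the concentration function of such a sum in terms of the ratio
$$\theta=\frac{2\max_k\lambda_k^2}{\sum_k\lambda_k^2},$$
which is $2/p_1$ in their notation. For $\theta<1$ their bound is linear in $\varepsilon$, uniformly in $\mu$ and in the number of variables. At $\theta=1$ the example $Z_1^2-Z_2^2$ forces a logarithm. They propose higher order statistics and matching lower bounds as directions for further work.

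The ratio $\theta$ makes sense in every degree. It is the largest value of $\mathbb E(\partial_vF)^2/\operatorname{Var}F$ over unit vectors $v$, where $F$ is the highest chaos component. In degree three there is no diagonalization and no formula for the characteristic function, so it is not clear that this one number should decide anything. We show that it determines the worst-case rate.

| Range of $\theta$ | Worst order of $Q_S(\varepsilon)$ | Extremal form at the left endpoint |
|---|---|---|
| $(0,1)$ | $\varepsilon$ | |
| $[1,6/5)$ | $\varepsilon\log^2(1/\varepsilon)$ | $xsz$ |
| $[6/5,4/3)$ | $\varepsilon^{5/6}$ | $3xs^2+\sqrt2\,z^3$ |
| $[4/3,3/2)$ | $\varepsilon^{3/4}$ | $xs^2+\sqrt2\,sz^2$ |
| $[3/2,2)$ | $\varepsilon^{2/3}$ | $s^3+z^3$ |
| $[2,3)$ | $\varepsilon^{1/2}$ | $xs^2$ |
| $\{3\}$ | $\varepsilon^{1/3}$ | $s^3$ |

Thus the criterion $\theta<1$ for a bounded density holds unchanged in degree three and cannot be relaxed. A simple example shows that it fails in degree four.

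### 1.1 Organization

**Section 2** gives the connection with $U$-statistics and reviews earlier work. **Section 3** fixes notation, and **Section 4** states the results. **Section 5** outlines the argument and states three lemmas. **Section 6** contains applications, **Section 7** proves the main estimate, and **Section 8** lists open questions. The appendix proves the lower bounds, the lemmas and the consequences of the main estimate.

## 2 Distributional approximations for third order $U$-statistics

### 2.1 Cubic Gaussian polynomials as limits

Let $U_n$ be the $U$-statistic with a symmetric, square integrable, canonical kernel $h$ of order three. Let $(\phi_k)$ be an orthonormal basis of the mean zero functions, and put
$$T_{klm}=\mathbb E[h(X_1,X_2,X_3)\phi_k(X_1)\phi_l(X_2)\phi_m(X_3)].$$
Then $n^{3/2}U_n$ converges in distribution to the element of the third Wiener chaos with coefficients $T$ (Rubin and Vitale, 1980).

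For a general kernel, the other Hoeffding components add a linear and a quadratic term. In a triangular array these can have any size relative to the cubic term. We therefore look for estimates that are uniform over all lower order terms.

### 2.2 Literature Review

The closest work is Choudhary and Kuchibhotla (2026), which treats signed quadratic forms and builds on the two-sided bounds of Bobkov, Naumov and Ulyanov (2020). In degree three, the inequality of Carbery and Wright (2001) gives the rate $\varepsilon^{1/3}$ regardless of balance.

Better rates are known near the Gaussian law. Poly (2019) improved the Carbery–Wright estimate for the gradient of a third chaos with small fourth cumulant. Herry, Malicet and Poly (2023) proved that an element of any fixed chaos has a bounded density once it is close enough to Gaussian. Their threshold is unspecified, and they raise the problem of making such thresholds explicit. Corollary 1 gives the optimal one for boundedness in the third chaos. We borrow the term *directional influence* from Herry, Malicet and Poly (2024).

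Kane (2017) gives a structure theorem for poorly anticoncentrated polynomials of any degree, with unspecified constants and small power losses. Rates of the form $\varepsilon\log^{d-1}(1/\varepsilon)$ are known for multi-affine polynomials normalized by their largest coefficient; see Abakumov, Friedland and Yomdin (2026) and the work of Kosov discussed there.

In fixed dimension, $5/6$, $3/4$ and $2/3$ are the familiar exponents of the singularities $A_2$, $A_3$ and $D_4$ (Arnold, Gusein-Zade and Varchenko, 1988). Stability of such estimates is studied by Phong, Stein and Sturm (1999), and for cubic phases by Gressman (2007). Over $\mathbb C$, Park (2025) relates the singularities of cubic hypersurfaces to semistability in geometric invariant theory. Our lower bounds for $\theta$ are weight computations of the Hilbert–Mumford kind used in that theory, and the geometry of cubics that we need is classical. Our contribution is the exact dependence of the rate on $\theta$, with constants independent of the dimension and of the lower order terms.

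## 3 Notation

A *cubic form* is $f(x)=T(x,x,x)$, where $T$ is a real, symmetric, square summable tensor on $\ell^2$ or $\mathbb R^k$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, and set $\|f\|=\|T\|$ and $T(v)=T(v,\cdot,\cdot)$. The random variable ${:}f{:}$ is obtained from $f(Z)$ by replacing each power $Z_k^r$ by the monic Hermite polynomial of degree $r$. Its variance is $6\|f\|^2$.

Throughout,
$$S=\mathbb ES+\sum_k\mu_kZ_k+{:}q{:}+{:}f{:},$$
where $\mu\in\ell^2$, $q$ is a square summable quadratic form, and $f\neq0$ is the *leading form*. The last three terms have standard deviations $\sigma_1,\sigma_2,\sigma_3$. Define
$$K_{kl}=\frac{3\langle T(e_k),T(e_l)\rangle}{\|T\|^2},\qquad \theta(f)=\|K\|_{\rm op}=\sup_{|v|=1}\frac{3\|T(v)\|^2}{\|T\|^2}.$$
The operator $K$ is positive and has trace $3$. Its entry $K_{kk}$ is the average exponent of $x_k$ in the monomials of $f$, each weighted by its share of the variance of ${:}f{:}$.

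Let $a,b,c,c_i$ range over real linear forms, not necessarily independent. We use the following increasing classes of cubic forms, with their rates and thresholds.

| $j$ | $\mathcal D_j$ | $\psi_j(\varepsilon)$ | $\theta_j$ |
|---|---|---|---|
| 0 | $\{0\}$ | $\varepsilon^{1/3}$ | $\infty$ |
| 1 | $\{a^3\}$ | $\varepsilon^{1/2}$ | $3$ |
| 2 | $\{a^2b\}$ | $\varepsilon^{2/3}$ | $2$ |
| 3 | cubic forms in $a,b$ | $\varepsilon^{3/4}$ | $3/2$ |
| 4 | $\mathcal D_3\cup\{a^2c+ab^2\}$ | $\varepsilon^{5/6}$ | $4/3$ |
| 5 | $\mathcal D_4\cup\{a^2c+b^3\}$ | $\varepsilon\log^2(e+1/\varepsilon)$ | $6/5$ |
| 6 | ternary, reducible or double forms | $\varepsilon$ | $1$ |

Here a form is *ternary* if it is a polynomial in three linear forms, and *reducible* if it has a real linear factor. It is *double* if it equals $a^2c_1+abc_2+b^2c_3$.

We will use the standard inequality
$$\mathbb E\exp(Z^{\mathsf T}AZ-\operatorname{tr}A+b\cdot Z)\le\exp(2\|A\|^2+|b|^2),\tag{1}$$
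valid for vectors $b$ and real symmetric matrices $A$ with $\|A\|_{\rm op}\le1/4$.

## 4 The Main Estimate and its Sharpness

**Theorem 1 (General estimate).** *For every $\delta>0$ there are $C,c>0$ with the following property. If $j\in\{0,\dots,6\}$ and $\operatorname{dist}(f,\mathcal D_j)\ge\delta\|f\|$, then for all $\varepsilon>0$,*
$$Q_S(\varepsilon)\le C\,\psi_j(\varepsilon/\sigma_3).\tag{2}$$
*If moreover $\sigma_1>0$, then*
$$Q_S(\varepsilon)\le\frac{3\varepsilon}{\sigma_1}+C\exp\left(-c\min\left\{\frac{\sigma_1^2}{\sigma_2^2},\frac{\sigma_1}{\sigma_3}\right\}\right)\psi_j(\varepsilon/\sigma_3).\tag{3}$$

**Theorem 2 (Estimate in terms of balance).** *If $\theta(f)\le\vartheta<\theta_j$, then the conclusions of Theorem 1 hold with constants depending only on $\vartheta$ and $j$. In particular, if $\theta(f)\le\vartheta<1$, then $S$ has a density bounded by $C(\vartheta)/\sigma_3$.*

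Estimate (3) has the adaptive form of the bound of Choudhary and Kuchibhotla: its non-Gaussian term is exponentially small when the linear part dominates. The next theorem shows that neither the rates nor the thresholds can be improved.

**Theorem 3 (Lower bounds).**

*(a) Let $j\le5$ and $\vartheta\le3$ satisfy $\theta_{j+1}\le\vartheta<\theta_j$. There are a cubic form $f$ on $\mathbb R^3$ with $\theta(f)=\vartheta$ and a constant $c>0$ such that $Q_{f(Z)}(\varepsilon)\ge c\,\psi_j(\varepsilon)$ for $0<\varepsilon\le1$.*

*(b) Every nonzero $f\in\mathcal D_6$ is the leading form of some $S$ that has no bounded density.*

The variables $f(Z)$ in (a) generally have a first chaos component. The threshold $\theta=1$ is also sharp within the pure third chaos, as $Z_1Z_2Z_3$ shows. In that setting there is a sharp moment criterion too.

**Corollary 1 (Fourth moment threshold).** *Let $F$ belong to the third Wiener chaos, with $\mathbb EF^2=1$ and $\mathbb EF^4\le9-\delta$ for some $\delta>0$. Then $F$ has a density bounded by $C(\delta)$. The number $9$ cannot be increased.*

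### 4.1 Behavior at the boundary and in degree four

The density bound in Theorem 2 must grow at least like $\log^2(1/(1-\vartheta))$ as $\vartheta\uparrow1$. Indeed, for small $\eta$ the variable
$$S=Z_1Z_2Z_3+\eta(Z_4^3-3Z_4)/\sqrt6$$
has $\theta=(1+\eta^2)^{-1}$ and $Q_S(\eta)\gtrsim\eta\log^2(1/\eta)$.

In degree four, a familiar type of example rules out any such criterion. Let $S=N^2$ with $N=n^{-1/2}\sum_{k\le n}(Z_k^2-1)$. The leading form is rotation invariant, so $\theta=4/n$. The density of $N$ is positive at zero, so $Q_S(\varepsilon)\gtrsim\varepsilon^{1/2}$ as $\varepsilon\to0$.

## 5 Sketch of the Proof

Call a cubic form $g$ on $\mathbb R^k$ *$j$-good* if there are a neighbourhood $\mathcal U$ of $g$ and a constant $C_0$ such that
$$\operatorname{vol}\{u\in[-1,1]^k:|p(u)|\le\varepsilon\}\le C_0\psi_j(\varepsilon)\qquad(\varepsilon>0)\tag{4}$$
for every cubic polynomial $p$ with leading form in $\mathcal U$. The lower order terms of $p$ are unrestricted.

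**Lemma 1.** *Every cubic form on $\mathbb R^k$ outside $\mathcal D_j$ is $j$-good.*

To prove this we freeze all but two variables. The level sets become plane cubic curves, and the volume is controlled by their periods.

Lemma 1 alone does not give constants independent of the dimension. The form $x_0\,n^{-1/2}\sum_{k\le n}x_k^2$ has norm of order one, yet it tends to zero on every subspace of fixed dimension. The next lemma lets us restrict along random vectors whose length may be large.

**Lemma 2.** *Let $\mathcal U$ be an open set of cubic forms on $\mathbb R^k$ satisfying (4). Let $\xi$ be an $n\times k$ matrix with independent, possibly degenerate, Gaussian columns. Suppose each column has mean of length at most $2$ and covariance of Hilbert–Schmidt norm at most $2$. If $P$ is a cubic polynomial on $\mathbb R^n$ with leading form $f$, and $\mathbb P(f\circ\xi\in\mathcal U)\ge1/2$, then*
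$$Q_{P(Z)}(\varepsilon)\le C(k)\,C_0\,\psi_j(\varepsilon).$$

The last lemma handles forms with no influential direction.

**Lemma 3.** *There are absolute constants $\theta_*,C>0$ such that, if $P$ is a cubic polynomial on $\mathbb R^n$ with leading form $f$ and $\theta(f)\le\theta_*$, then $P(Z)$ has a density bounded by $C/\|f\|$.*

Lemma 3 is a version of the result of Herry, Malicet and Poly (2023) that is uniform in the lower order terms. Its proof combines symmetrization (Götze, 1979), as suggested by Choudhary and Kuchibhotla, with their idea of compressing the Hessian by a Gaussian matrix; the compression is due to Herry, Malicet and Poly.

Theorem 1 then follows by compactness. Along a sequence of putative counterexamples, either Lemma 3 applies after conditioning, or suitable random restrictions converge to a form outside $\mathcal D_j$.

## 6 Applications

### 6.1 Canonical kernels

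In the setting of Section 2.1, let $\rho$ be the largest eigenvalue of the integral operator with kernel $\mathbb E[h(x,X_2,X_3)h(y,X_2,X_3)]$. Then $\theta=3\rho/\mathbb Eh^2$. Hence the limit of $n^{3/2}U_n$ has a bounded density whenever $\rho<\mathbb Eh^2/3$. The symmetrization of $\phi_1\otimes\phi_2\otimes\phi_3$ shows that equality is not enough.

### 6.2 Cubic functions of a mean

Consider the $U$-statistic estimating $P(m)$, where $P$ is cubic and the observations have mean $m$ and identity covariance. Its Gaussian counterpart is $S={:}P(m+n^{-1/2}Z){:}$, whose leading form does not depend on $m$. Theorem 2 gives the following bounds, with absolute constants, for all $m$.

- For the product of three means, $\theta=1$ and $Q_S(\varepsilon)\lesssim\psi_5(n^{3/2}\varepsilon)$.
- For the determinant of a $3\times3$ mean matrix, $\theta=1/3$ and $Q_S(\varepsilon)\lesssim n^{3/2}\varepsilon$, whatever the rank of $m$.

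## 7 Proof of Theorem 1

**1. Reductions.** The conditional expectations of $S$ given $Z_1,\dots,Z_N$ converge to $S$ in $L^2$, and their leading forms converge to $f$. After halving $\delta$, it therefore suffices to treat finitely many variables.

Suppose (2) fails for some $j$ and $\delta$. Then there are polynomials $S_n$ in $N_n\to\infty$ variables, with leading forms $f_n$ and tensors $T_n$, such that
$$\|T_n\|=1,\qquad\operatorname{dist}(f_n,\mathcal D_j)\ge\delta,\qquad\sup_\varepsilon Q_{S_n}(\varepsilon)/\psi_j(\varepsilon)\to\infty.\tag{5}$$
Rotate so that the operator $K$ of $f_n$ is diagonal with decreasing entries. Let $E_k\subset\ell^2$ consist of the vectors whose first $k$ coordinates vanish. Since $\operatorname{tr}K=3$,
$$\|T_n(v)\|^2\le|v|^2/k\qquad(v\in E_k).\tag{6}$$
Passing to a subsequence, $T_n$ converges entrywise to a tensor $T$ with $\|T\|\le1$, whose form we call $f$. We may also assume that $b_k=\lim_n\|T_n|_{E_k}\|^2$ exists for every $k$.

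**2. The tail of the tensor vanishes.** Suppose $b=\inf_kb_k>0$. By (6), $\theta(f_n|_{E_k})\le6/(kb)$ for large $n$. Fix $k$ making this at most $\theta_*$, and apply Lemma 3 conditionally on $Z_1,\dots,Z_k$. This gives $Q_{S_n}(\varepsilon)\le\min(1,C\varepsilon)$, contradicting (5). Hence $b_k\downarrow0$.

**3. The mass lost in the limit.** Let $R_n$ be $T_n$ minus the truncation of $T$ to the first $N_n$ coordinates. Then $\|R_n\|\le2$, and $R_n\to0$ entrywise. For each $i$ we have $\|R_n(e_i)\|_{\rm op}\to0$. Indeed, every finite corner of this symmetric matrix tends to zero, and its action on $E_k$ is small for large $k$, by (6) and the square summability of $T$.

Write $R_n(e_i)=B^+_{n,i}-B^-_{n,i}$ as the difference of its positive and negative parts. These matrices have Hilbert–Schmidt norm at most $2$ and operator norm tending to zero, so they tend weakly to zero. Along a further subsequence, the limits
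$$x_i^\pm(v):=\lim_n\langle R_n(v),B_{n,i}^\pm\rangle=\lim_n\langle T_n(v),B_{n,i}^\pm\rangle\tag{7}$$
exist for all $i$ and all $v\in\ell^2$. They are bounded linear functionals. Let $W$ be their common kernel. We claim that
$$\|R_n|_W\|\to0.\tag{8}$$

For $v\in W$, (7) gives $\langle R_n(v),R_n(e_i)\rangle\to0$ for every $i$. Approximating $v$ by finitely supported vectors yields $\|R_n(v)\|\to0$. Now fix $k$, and let $v_1,\dots,v_r$, with $r\le k$, be an orthonormal basis of the orthogonal complement of $W\cap E_k$ in $W$. Then
$$\|R_n|_W\|^2\le3\sum_{l\le r}\|R_n(v_l)\|^2+\|R_n|_{E_k}\|^2.$$
Letting $n\to\infty$ and then $k\to\infty$ proves (8), by Step 2.

If $W=\ell^2$, then $f_n\to f$ in norm, so $f|_{\mathbb R^N}\notin\mathcal D_j$ for some $N$. Lemmas 1 and 2, with $\xi$ the deterministic inclusion of $\mathbb R^N$, contradict (5). From now on $W\ne\ell^2$.

**4. A limiting form outside $\mathcal D_j$.** Choose a nonzero functional $x$ among those in (7). Choose a second one, $x'$, linearly independent of $x$ if possible, and otherwise put $x'=x$. On $\mathbb R^N\times\mathbb R^5\times\mathbb R^5$ define
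$$F(v,y,y')=f(v)+3x(v)|y|^2+3x'(v)|y'|^2.$$
We claim that $F\notin\mathcal D_j$ for large $N$.

Wherever $x(v)\ne0$ or $x'(v)\ne0$, the Hessian of $F$ has rank at least $5$. Ternary and double forms have Hessian rank at most $4$ everywhere. This settles $j\le5$, and for $j=6$ it remains to exclude a linear factor $a$.

If $F$ has such a factor, its Hessian has rank at most $2$ on $\{a=0\}$. Then $x$ and $x'$ are both proportional to $a$, and $f$ vanishes on $\mathbb R^N\cap\ker x$. If this happens for arbitrarily large $N$, then $x'=x$, $W=\ker x$ and $f|_W=0$. By (8), $\|f_n\circ\Pi_W\|\to0$, where $\Pi_W$ is the orthogonal projection. But $f_n-f_n\circ\Pi_W$ is divisible by $x$, which contradicts $\operatorname{dist}(f_n,\mathcal D_6)\ge\delta$. The claim follows, and we fix such an $N$.

**5. Realizing the limiting form.** Let $B_n,B_n'$ be the matrices defining $x,x'$ in (7). Let $\xi_n$ have the columns $e_1,\dots,e_N$, five columns with law $\mathcal N(0,B_n)$, and five with law $\mathcal N(0,B_n')$, all independent.

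Each coefficient of $f_n\circ\xi_n$ is a fixed multiple of $T_n(\alpha,\beta,\gamma)$ for three columns $\alpha,\beta,\gamma$. By (7), its mean converges to the corresponding coefficient of $F$. The quantities $\mathbb E|T_n(\alpha,\beta,\cdot)|^2$ are bounded, because the covariances are bounded in Hilbert–Schmidt norm. The Gaussian Poincaré inequality therefore bounds the variance of each coefficient by
$$C(\|B_n\|_{\rm op}+\|B_n'\|_{\rm op})\to0.$$
Thus $f_n\circ\xi_n\to F$ in probability. By Lemma 1, $F$ is $j$-good, so Lemma 2 contradicts (5). This proves (2).

**6. The adaptive estimate.** Put $v=\mu/\sigma_1$. Then
$$D:=\partial_vS=\sigma_1+b\cdot Z+Z^{\mathsf T}AZ-\operatorname{tr}A,\qquad|b|^2\le2\sigma_2^2,\quad\|A\|^2\le\tfrac32\sigma_3^2.$$
Let $I$ be an interval of length $\varepsilon$. On each line parallel to $v$, $S$ has degree at most three, so a change of variables gives
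$$\mathbb P(S\in I,\ D>\sigma_1/2)\le\frac{3}{\sqrt{2\pi}}\cdot\frac{2\varepsilon}{\sigma_1}\le\frac{3\varepsilon}{\sigma_1}.$$

Let $0<s\le\eta/\sigma_3$, where $\eta=\eta(\delta)$ is small. Tilting by $e^{-sD}$ gives a Gaussian measure $\mathbb P_s$ with covariance $(\mathrm{Id}+2sA)^{-1}$. In coordinates that are standard under $\mathbb P_s$, the leading form of $S$ is $f\circ(\mathrm{Id}+2sA)^{-1/2}$. This is within $O(\eta)\|f\|$ of $f$, so (2) applies under $\mathbb P_s$ with $\delta/2$. Together with (1), this gives
$$\mathbb P(S\in I,\ D\le\sigma_1/2)\le\mathbb E e^{s(\sigma_1/2-D)}\,\mathbb P_s(S\in I)\le Ce^{-s\sigma_1/2+2s^2\sigma_2^2}\psi_j(\varepsilon/\sigma_3).$$
The choice $s=\min\{\sigma_1/(8\sigma_2^2),\eta/\sigma_3\}$ yields (3). ∎

## 8 Conclusion and Future Work

We have found the worst-case order of the concentration function of a cubic Gaussian polynomial at every level of balance. Three questions remain.

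1. **Explicit constants.** Our proof uses compactness. Is $\log^2(1/(1-\vartheta))$ the true growth of the density bound as $\vartheta\uparrow1$?
2. **The pure third chaos.** For $\theta\ge6/5$ our examples use a linear term, and the worst rates without lower order terms may be better.
3. **Higher chaoses.** The criterion $\theta<1$ fails for quartic polynomials. Does the fourth moment threshold $9$ persist in every pure chaos?

# Appendix

## S.1 Concentration Function Lower Bounds

**Proof of Theorem 3(a).** For each form in the table of Section 1, different partial derivatives share no monomial, so $K$ is diagonal. Its entries, in the order $(x,s,z)$, are listed below. The last column describes a subset of $[-1,1]^3$ on which $|f|\lesssim\varepsilon$.

| $j$ | $f$ | Diagonal of $K$ | Subset |
|---|---|---|---|
| 0 | $s^3$ | $(0,3,0)$ | $\lvert s\rvert\le\varepsilon^{1/3}$ |
| 1 | $xs^2$ | $(1,2,0)$ | $\lvert s\rvert\le\varepsilon^{1/2}$ |
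| 2 | $s^3+z^3$ | $(0,\frac32,\frac32)$ | $\lvert s\rvert,\lvert z\rvert\le\varepsilon^{1/3}$ |
| 3 | $xs^2+\sqrt2sz^2$ | $(\frac13,\frac43,\frac43)$ | $\lvert s\rvert\le\varepsilon^{1/2},\ \lvert z\rvert\le\varepsilon^{1/4}$ |
| 4 | $3xs^2+\sqrt2z^3$ | $(\frac35,\frac65,\frac65)$ | $\lvert s\rvert\le\varepsilon^{1/2},\ \lvert z\rvert\le\varepsilon^{1/3}$ |
| 5 | $xsz$ | $(1,1,1)$ | $\lvert xsz\rvert\le\varepsilon$ |

Each subset has volume $\gtrsim\psi_j(\varepsilon)$, which proves the claim for $\vartheta=\theta_{j+1}$. The lower bound survives invertible linear substitutions, with a different constant. If $f(v)\ne0$, then $t^{-3}f\circ(\mathrm{Id}+tvv^{\mathsf T})$ tends to a nonzero cube as $t\to\infty$. By continuity, $\theta$ takes every value in $[\theta_{j+1},3)$ along this path. ∎

**Proof of Theorem 3(b).** We find $S$ with $\mathbb P(|S|\le\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.

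*Ternary forms.* Rotate so that $f$ is a form on $\mathbb R^3$, and take $S=f(Z)$. Polar coordinates give
$$\mathbb P(|S|\le\varepsilon)\gtrsim\int_{\mathbb S^2}\min(1,\varepsilon/|f|).$$
The function $f$ is odd and Lipschitz on the sphere, so $1/|f|$ has infinite integral on every great circle. Hence $\int_{\mathbb S^2}1/|f|=\infty$, as required.

*Reducible forms.* After a rotation, $f=x_1(\alpha x_1^2+x_1\ell(y)+q(y))$, where $y=(x_2,x_3,\dots)$. Put $N={:}q{:}$. Repeated bisection produces nested intervals $I_r$, shrinking to a point $t$, with $\mathbb P(N\in I_r)\gtrsim|I_r|$. Therefore $\mathbb E|N-t|^{-1}=\infty$. Take
$$S=Z_1(\alpha Z_1^2+Z_1\ell(Y)+N-t),\qquad Y=(Z_2,Z_3,\dots).$$
Conditioning on $Y$ and using Fatou's lemma gives $\liminf\mathbb P(|S|\le\varepsilon)/\varepsilon\gtrsim\mathbb E|N-t|^{-1}=\infty$.

*Double forms.* After a rotation, $f=q_y(x_1,x_2)+g(x_1,x_2)$, where the quadratic form $q_y$ depends linearly on the remaining variables $y$. If $f$ is not ternary, the forms $q_y$ span a space of dimension at least two. This space contains a nonzero traceless form, which is indefinite. Take $S=f(Z)$. With positive probability, the polynomial obtained by conditioning on $Z_3,Z_4,\dots$ has a nondegenerate saddle at the origin. The conditional probability of $\{|S|\le\varepsilon\}$ is then at least a positive multiple of $\varepsilon\log(1/\varepsilon)$, and Fatou's lemma finishes the proof. ∎

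## S.2 Proof of Lemma 1

Translations preserve leading forms, so the cube in (4) can be replaced by any bounded set. Goodness is therefore invariant under invertible linear substitutions. By Fubini's theorem, a form with a $j$-good restriction to a subspace is $j$-good. Also, $j$-good implies $i$-good for $i\le j$. We may assume $\varepsilon\le1/2$.

We use the one-dimensional sublevel estimate (Carbery, Christ and Wright, 1999): if $|h^{(m)}|\ge r$ on an interval, then within that interval
$$|\{|h|\le\tau\}|\le C_m(\tau/r)^{1/m}.\tag{E.1}$$
In particular, a polynomial $h$ of degree $m\le4$ with leading coefficient $\kappa$ satisfies
$$\int_{-\varepsilon}^{\varepsilon}|h|^{-1/12}\lesssim|\kappa|^{-1/12}\varepsilon^{1-m/12}.\tag{E.2}$$

### S.2.1 Periods of plane cubics

We recall some classical facts (Dolgachev, 2003, Chapter 10). Cubic forms $G(s,z,w)$ have $SL_3$-invariants $J_4,J_6$ of degrees $4$ and $6$. We normalize them to equal $A$ and $B$ on the Weierstrass form $s^2w-z^3-Azw^2-Bw^3$. Put
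$$\Delta=4J_4^3+27J_6^2,\qquad H=|J_4|^3+J_6^2.$$

- The complex projective curve $G=0$ is smooth exactly when $\Delta\ne0$.
- We have $H=0$ exactly when the curve is a cuspidal cubic, or a conic with a tangent line, or $G$ depends on at most two linear forms. None of these curves has a node.
- In each monomial of an invariant of degree $d$, the coefficients involved carry total exponent $d$ in each of $s,z,w$.

For a polynomial $p(s,z)$ of degree at most three, we evaluate the invariants on $w^3p(s/w,z/w)$. Define $\Omega(p)=\int_{p=0}|\nabla p|^{-1}\,d\ell$ if $\Delta(p)\ne0$, where $d\ell$ is arc length, and $\Omega(p)=\infty$ otherwise. The coarea formula gives
$$\operatorname{area}\{|p|\le\varepsilon\}\le\int_{-\varepsilon}^{\varepsilon}\Omega(p-t)\,dt.\tag{E.3}$$
For $\Delta\neq0$ we have the period bound
$$\Omega\lesssim H^{-1/12}\log(e+H/|\Delta|)\lesssim|\Delta|^{-1/12}.\tag{E.4}$$

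To prove it, note that $\Omega$ is the mass, on the real projective curve, of the residue of
$$(s\,dz\wedge dw+z\,dw\wedge ds+w\,ds\wedge dz)/G.$$
Hence $\Omega$ is $SL_3(\mathbb R)$-invariant. A smooth real cubic has a real flex, so an element of $GL_3(\mathbb R)$ puts it in Weierstrass form. Composing with $\operatorname{diag}(\tau,1,\tau^{-2})$ for a suitable $\tau\ne0$, we may take this element in $SL_3(\mathbb R)$. Thus
$$\Omega\le\int_{\mathbb R}|z^3+J_4z+J_6|^{-1/2}\,dz.$$

Let $D$ and $d$ be the largest and smallest distances between the three complex roots. The roots sum to zero, so $D\asymp H^{1/6}$. Also $|\Delta|\asymp D^4d^2$. If $z$ is at distance $r$ from the nearest root, its distances to the other two are at least $\max(r,d/2)$ and $\max(r,D/2)$. Consequently
$$\Omega\lesssim\int_0^\infty\frac{dr}{\sqrt{r(r+d)(r+D)}}\lesssim D^{-1/2}\log(2D/d).$$
This is the first inequality in (E.4). The second follows from $|\Delta|\le27H$.

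### S.2.2 Two leading coefficients

Give $s$ and $z$ positive weights $\omega_1,\omega_2$. Suppose every monomial of $p(s,z)$ has weight at most one, and let $p_*$ be the part of weight one. A monomial of $\Delta$ is a product of twelve coefficients of total weight $12(\omega_1+\omega_2)$. It therefore contains the constant coefficient at most
$$m=12(1-\omega_1-\omega_2)$$
times, with equality exactly when all its other factors have weight one. In the cases below $m$ is an integer, and we obtain
$$\Delta(p-t)=\Delta(p_*-1)\,t^m+\text{lower powers of }t.\tag{E.5}$$

Next let $p(s,z,y)$ have leading form $g$, where $y$ may be a vector. The coefficient of $s^iz^l$ has degree at most $3-i-l$ in $y$. Hence, for an invariant $J$ of degree $d$,
$$J(p(\cdot,\cdot,y))=J\big((s,z,w)\mapsto g(s,z,wy)\big)+\text{terms of degree}<d\text{ in }y.\tag{E.6}$$
The first term on the right is homogeneous of degree $d$ in $y$.

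### S.2.3 Seven model cases

We show that the form $g$ in Case $j$ is $j$-good. Throughout, $p$ has leading form close to $g$.

**Case 0: $g=s^3$.** Apply (E.1).

**Case 1: $g=xs^2$.** By the implicit function theorem, a substitution $x\mapsto x+\alpha s$ with small $\alpha$ removes the term $s^3$. Then $p$ is quadratic in $s$, with leading coefficient $\kappa x+b$, where $\kappa$ is near $1$. By (E.1), the volume is
$$\lesssim\varepsilon^{1/2}\int_{-2}^2|\kappa x+b|^{-1/2}dx\lesssim\varepsilon^{1/2},$$
uniformly in $b$.

**Case 2: $g(s,z)$ has three distinct complex projective roots.** Take the weights $(\frac13,\frac13)$, so $m=4$. The curve $g(s,z)=w^3$ is smooth, so the leading coefficient in (E.5) stays away from zero. Estimates (E.2)–(E.4) give $\varepsilon^{2/3}$.

**Case 3: $g=xs^2+sz^2$.** By the implicit function theorem, a small substitution $x\mapsto x+\alpha s+\beta z$ removes $s^3$ and $s^2z$. Fix $x$ and take the weights $(\frac12,\frac14)$, so $m=3$. Then
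$$p_*=(\kappa x+b)s^2+\kappa'sz^2,$$
with $\kappa,\kappa'$ near $1$. By scaling $s$ and $z$, $\Delta(p_*-1)$ is a constant times $(\kappa x+b)^3\kappa'^6$. The constant is nonzero because $s^2w+sz^2-w^3$ is smooth. The area of the slice is thus $\lesssim|\kappa x+b|^{-1/4}\varepsilon^{3/4}$, and we integrate in $x$.

**Case 4: $g=xs^2+z^3$.** Small substitutions $x\mapsto x+\alpha s+\beta z$ and $z\mapsto z+\gamma s$ remove $s^3$, $s^2z$ and $sz^2$, since the relevant Jacobian is $\operatorname{diag}(1,1,3)$. With the weights $(\frac12,\frac13)$ we get $m=2$ and $p_*=(\kappa x+b)s^2+\kappa'z^3$. Now $\Delta(p_*-1)$ is a nonzero constant times $(\kappa x+b)^6\kappa'^4$. The area of the slice is $\lesssim|\kappa x+b|^{-1/2}\varepsilon^{5/6}$, and we integrate in $x$.

**Case 5: $g(s,z,y)$ is a form on $\mathbb R^3$ with $H(g)\ne0$.** Such a form has no repeated factor, so we may choose coordinates in which $g(s,z,0)$ has distinct roots. Evaluate $\Omega,\Delta,H$ on $p(\cdot,\cdot,y)-t$. We must bound $\iint\Omega\,dy\,dt$ over $|y|\le1$ and $|t|\le\varepsilon$.

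As in Case 2, $\Delta$ is a quartic in $t$ whose leading coefficient is independent of $y$ and bounded away from zero. By (E.1) and (E.4), the region $|\Delta|\le\varepsilon^6$ contributes $\lesssim(\varepsilon^6)^{1/4-1/12}=\varepsilon$.

On the remaining region $H\gtrsim\varepsilon^6$, and (E.4) gives
$$\Omega\lesssim\log(1/\varepsilon)\big(1+\min\{H^{-1/12},\varepsilon^{-1/2}\}\big).$$
Fix $t$. By (E.6), either $J_4$ is a quartic in $y$ or $J_6$ is a sextic in $y$, with leading coefficient bounded away from zero. Then (E.1) gives $|\{y:H^{-1/12}>\lambda\}|\lesssim1/\lambda$. The integral in $y$ is therefore $\lesssim\log^2(1/\varepsilon)$, and integration in $t$ completes this case.

**Case 6: $g$ is a form on $\mathbb R^4$ that is not ternary and has a smooth plane section.** The function $\Delta(g(sv_1+zv_2+wv_3))$ is an $SL_3$-invariant of $(v_1,v_2,v_3)$. It is therefore a form $\Phi$ of degree $12$ in $v_1\wedge v_2\wedge v_3$, that is, a form on the space of projective planes. It is nonzero, and it vanishes on every complex tangent plane of the surface $g=0$.

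Suppose $\Phi$ were a multiple of a twelfth power. Then all tangent planes would contain a fixed vector $v\neq0$, so the quadric $\partial_vg$ would vanish on the surface. The cubic $g$ is irreducible over $\mathbb C$ because it has a smooth section. Hence $\partial_vg=0$. Taking the real or imaginary part of $v$ shows that $g$ is ternary, a contradiction.

The zero set of $\Phi$ thus has degree at least two, and a general real pencil of planes meets it in finitely many, but at least two, complex points. Choose coordinates $(s,z,y)$, with $y\in\mathbb R^2$, so that this pencil consists of the planes containing $\{y=0\}$. Then
$$\varphi(y)=\Delta\big((s,z,w)\mapsto g(s,z,wy)\big)$$
is a binary form of degree $12$ that is not a multiple of a twelfth power.

There are directions $v_1,v_2$ for which the linear forms $\partial_{v_1}^{11}\varphi$ and $\partial_{v_2}^{11}\varphi$ are independent. Otherwise one directional derivative would annihilate all derivatives of $\varphi$ of order $11$, and hence $\varphi$ itself.

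Fix $t$ and put $h(y)=\Delta(p(\cdot,\cdot,y)-t)$. By (E.6), the affine functions $\ell_i=\partial_{v_i}^{11}h$ have uniformly independent linear parts. The set $\{|\ell_1|,|\ell_2|\le r\}$ has area $\lesssim r^2$. Where $|\ell_i|>r$, apply (E.1) on lines parallel to $v_i$. With $r=\tau^{1/23}$ this gives
$$\operatorname{area}\{y\in[-1,1]^2:|h|\le\tau\}\lesssim r^2+(\tau/r)^{1/11}\lesssim\tau^{2/23}.$$
Since $2/23>1/12$, the integral of $|h|^{-1/12}$ over the square is bounded uniformly in $p$ and $t$. Estimates (E.3) and (E.4) now give the rate $\varepsilon$.

### S.2.4 Reduction to the model cases

For $j\le4$, a form in $\mathcal D_{j+1}\setminus\mathcal D_j$ is, after a linear substitution, the form in Case $j$. It remains to find a restriction as in Case 5 when $f\notin\mathcal D_5$, and one as in Case 6 when $f\notin\mathcal D_6$.

*Claim: if $f$ is not ternary and has no smooth real plane section, then $f$ is reducible or double.*

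A real cubic that factors over $\mathbb C$ has a real linear factor, so suppose $f$ is irreducible over $\mathbb C$. By Zariski density, all complex plane sections are singular. By Bertini's theorems, a general plane section is reduced and irreducible, and is singular exactly where it meets the singular locus of $f$. An irreducible plane cubic has at most one singular point. Hence the singular locus has codimension two in projective space, and its top-dimensional part has degree one. This part is a linear space $\{a=b=0\}$, which is real because it is unique. Since $f$ and its gradient vanish there, $f$ is double.

*Forms outside $\mathcal D_5$.* First let $f$ be ternary, and suppose $H(f)=0$. Since $f\notin\mathcal D_3$, it defines a cuspidal cubic or a conic with a tangent. The singular point and its double tangent are unique, hence real. In suitable real coordinates, $f=xs^2+\beta sz^2+\gamma z^3$. Completing the cube when $\gamma\ne0$ shows that $f\in\mathcal D_5$, a contradiction. So Case 5 applies.

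Now let $f$ be non-ternary. A smooth plane section has $H\ne0$, so by the claim only two possibilities need attention.

- If $f=aq$, then $q|_{\ker a}$ has rank at least two, since otherwise $f$ is ternary. Some real plane section is then a line and a conic meeting at two distinct complex points.
- If $f$ is double, the argument in Section S.1 gives a restriction $xq(s,z)+g(s,z)$ with $q$ nondegenerate.

In both cases the section has a node, so $H\ne0$ and Case 5 applies.

*Forms outside $\mathcal D_6$.* By the claim, $f|_V$ is smooth for some three-dimensional subspace $V$. The subspace $Y=\{v:\partial_vf=0\text{ on }V\}$ meets $V$ only at zero.

Suppose $f$ were ternary on every four-dimensional subspace containing $V$. Each such restriction would be constant along some nonzero vector, which must lie in $Y$. Then $\mathbb R^k=V\oplus Y$, and $f(v+y)=f(v)$ for all $v\in V$ and $y\in Y$. This would make $f$ ternary. Hence some restriction falls under Case 6. ∎

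## S.3 Proof of Lemma 2

Let $m_i$ and $B_i$ be the means and covariances of the columns of $\xi$. Put $\eta=1/(32k)$ and $\delta_r=\eta r^{-2}$ for $r\ge1$. Take copies $\xi^{(r)}$ of $\xi$ and uniform vectors $u^{(r)}\in[-1,1]^k$, all independent of each other and of $Z$. Set
$$Y=\sum_{r\ge1}\delta_r\,\xi^{(r)}u^{(r)}.$$

Let $R$ be the first index with $f\circ\xi^{(R)}\in\mathcal U$, so that $\mathbb P(R=r)\le2^{1-r}$. Condition on everything except $u^{(R)}$ and apply (4). For every $x\in\mathbb R^n$ and every interval $I$ of length $\varepsilon$, this gives
$$\mathbb P(P(x+Y)\in I)\le C_0\sum_r2^{1-r}\psi_j(\varepsilon/\delta_r^3)\le C(k)\,C_0\,\psi_j(\varepsilon).\tag{E.7}$$
Here we used $\psi_j(\lambda\varepsilon)\le\lambda\psi_j(\varepsilon)$ for $\lambda\ge1$.

Given all the $u^{(r)}$, the vector $Y$ is Gaussian with mean $m=\sum_i\alpha_im_i$ and covariance $B=\sum_i\beta_iB_i$, where $|\alpha_i|,|\beta_i|\le2\eta$. Let $L_{\alpha,\beta}$ be the density of $\mathcal N(-m,\mathrm{Id}-B)$ with respect to the standard Gaussian measure. Adding $Y$ to an independent vector with this law gives a standard Gaussian vector. Therefore
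$$\mathbb P(P(Z)\in I)=\mathbb E\big[L_{\alpha,\beta}(Z)\mathbf 1\{P(Z+Y)\in I\}\big]\le\mathbb EL^*(Z)\cdot\sup_x\mathbb P(P(x+Y)\in I),$$
where $L^*$ is the supremum of $L_{\alpha,\beta}$ over $|\alpha_i|,|\beta_i|\le2\eta$. By (E.7), it remains to show that $\mathbb EL^*(Z)\le C(k)$.

Allow complex parameters with $|\alpha_i|,|\beta_i|\le4\eta$, so that $|m|,\|B\|\le1/4$. With $A=(\mathrm{Id}-B)^{-1}-\mathrm{Id}$ we have $\|A\|\le1/3$ and
$$\log L_{\alpha,\beta}(x)=-\tfrac12(x^{\mathsf T}Ax-\operatorname{tr}A)-m^{\mathsf T}(\mathrm{Id}+A)\big(x+\tfrac m2\big)-\tfrac12\sum_{l\ge2}\big(1-\tfrac1l\big)\operatorname{tr}B^l.$$
Since $|\operatorname{tr}B^l|\le\|B\|^l$ for $l\ge2$, inequality (1) applied to the real part bounds $\mathbb E|L_{\alpha,\beta}(Z)|$ by an absolute constant.

The function $L_{\alpha,\beta}(x)$ is holomorphic in its $2k$ parameters. By Cauchy's formula, $L^*(x)$ is at most $2^{2k}$ times the average of $|L_{\alpha,\beta}(x)|$ over the torus of radius $4\eta$. Taking expectations finishes the proof. ∎

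## S.4 Proof of Lemma 3

Normalize $\|T\|=1$, and let $\phi$ be the characteristic function of $P(Z)$. Let $U,V$ be independent standard Gaussian vectors. The difference $P((U+V)/\sqrt2)-P((U-V)/\sqrt2)$ has degree at most two in $U$, with quadratic part $\frac3{\sqrt2}U^{\mathsf T}T(V)U$. Integrating over $U$ gives
$$|\phi(t)|^2\le\mathbb E\det(\mathrm{Id}+t^2T(V)^2)^{-1/4}.\tag{E.8}$$

Let $Y,Y'$ be independent $n\times5$ standard Gaussian matrices, independent of $V$, and put $G=Y^{\mathsf T}T(V)Y'$. Write $\mathsf e_l$ for the $l$-th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula gives
$$\mathbb E[\mathsf e_l(GG^{\mathsf T})\mid V]=\tbinom5l^2(l!)^2\,\mathsf e_l(T(V)^2),$$
and hence
$$\mathbb E[\det(\mathrm{Id}+t^2GG^{\mathsf T})\mid V]\le120^2\det(\mathrm{Id}+t^2T(V)^2).\tag{E.9}$$

Given $Y$ and $Y'$, the entries of $G$ are centered Gaussian. Their covariance is the Gram matrix of the $25$ vectors $T(\cdot,Y_i,Y_l')$, and the mean of this Gram matrix is the identity. By Wick's formula, the variance of each of its entries is a sum of at most eight connected contractions of four copies of $T$. By Cauchy–Schwarz, each contraction is at most
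$$\sum_{a,b}\langle T(e_a),T(e_b)\rangle^2=\tfrac19\operatorname{tr}K^2\le\theta(f)/3.$$
So, for small $\theta_*$, the event $\mathcal E$ that the Gram matrix has spectrum in $[\frac12,2]$ has probability at least $\frac12$. This event is independent of $V$.

Apply Jensen's inequality given $V$ and $\mathcal E$. From (E.8) and (E.9) we obtain
$$|\phi(t)|^2\lesssim\mathbb E[\det(\mathrm{Id}+t^2GG^{\mathsf T})^{-1/4}\mid\mathcal E]\le|t|^{-5/2}\,\mathbb E[|\det G|^{-1/2}\mid\mathcal E].$$
On $\mathcal E$, the conditional density of $G$ is at most a constant times that of a matrix with independent $\mathcal N(0,2)$ entries. The absolute determinant of such a matrix is distributed as a constant times a product of independent variables $\chi_1,\dots,\chi_5$, so its moment of order $-1/2$ is finite. Thus $|\phi(t)|\lesssim|t|^{-5/4}$, and Fourier inversion completes the proof. ∎

## S.5 Proof that Theorem 1 implies Theorem 2

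For $j=0$ take $\delta=1$. For $j\ge1$ we first check that $\theta(g)\ge\theta_j$ for every nonzero $g\in\mathcal D_j$. Choose orthonormal coordinates in which $a$ is a multiple of $x_1$ and $b$ is a combination of $x_1,x_2$. Let $\alpha_i$ be the exponent of $x_i$ in a monomial of $g$.

| Form | Every monomial satisfies | Hence $\theta\ge$ |
|---|---|---|
| $a^3$ | $\alpha_1=3$ | $3$ |
| $a^2b$ | $\alpha_1\ge2$ | $2$ |
| form in $a,b$ | $\alpha_1+\alpha_2=3$ | $3/2$ |
| $a^2c+ab^2$ | $2\alpha_1+\alpha_2\ge4$ | $4/3$ |
| $a^2c+b^3$ | $3\alpha_1+2\alpha_2\ge6$ | $6/5$ |
| divisible by $a$ | $\alpha_1\ge1$ | $1$ |
| double | $\alpha_1+\alpha_2\ge2$ | $1$ |

The last column follows by averaging, since the average of $\alpha_i$ is $K_{ii}\le\theta$. For a ternary form, $K$ has rank at most $3$ and trace $3$, so $\theta\ge1$.

The map $f\mapsto\sqrt{\theta(f)}\,\|f\|$ is a norm bounded by $\sqrt3\|f\|$. Therefore, for $g\in\mathcal D_j$,
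$$\sqrt{\theta_j}\,(\|f\|-\|f-g\|)\le\sqrt{\theta_j}\,\|g\|\le\sqrt\vartheta\,\|f\|+\sqrt3\,\|f-g\|.$$
Theorem 1 applies with $\delta=(\sqrt{\theta_j}-\sqrt\vartheta)/(2\sqrt3)$. ∎

## S.6 Proof of Corollary 1

Let $F={:}f{:}$ have variance one. Let $\mathsf L$ be the Ornstein–Uhlenbeck generator and $\Pi_r$ the projection onto the $r$-th chaos. Since $\mathsf LF=-3F$,
$$\mathbb EF^4=\mathbb E[F^2|\nabla F|^2],\qquad|\nabla F|^2=\tfrac12\mathsf L(F^2)+3F^2.$$
The product formula gives $\Pi_2F^2={:}x^{\mathsf T}Kx{:}$ and $\Pi_4F^2={:}|\nabla f|^2{:}$. Hence
$$\mathbb EF^4=3+4\operatorname{tr}K^2+\mathbb E\big({:}|\nabla f|^2{:}\big)^2.\tag{E.10}$$

We show that this is at least $9$ when $f\in\mathcal D_6$. For ternary and double forms, Section S.5 gives $\operatorname{tr}K^2\ge2$, which suffices.

For a reducible form write $f=x_1(\alpha x_1^2+x_1\ell(y)+q(y))$, and let $\nu=\operatorname{Var}({:}q{:})\in[0,1]$. Then $K_{11}\ge\nu+2(1-\nu)=2-\nu$. Integrating ${:}|\nabla f|^2{:}$ over $Z_1$ leaves ${:}q^2{:}$. If $q$ has eigenvalues $\lambda_i$, the second moment of ${:}q^2{:}$ is $2\nu^2+16\sum_i\lambda_i^4$. So (E.10) gives
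$$\mathbb EF^4\ge3+4(2-\nu)^2+2\nu^2\ge9.$$

By hypercontractivity, $\mathbb EF^4$ is uniformly continuous on the unit sphere of the third chaos. Therefore $\mathbb EF^4\le9-\delta$ implies $\operatorname{dist}(f,\mathcal D_6)\ge c(\delta)\|f\|$, and Theorem 1 bounds the density.

For sharpness, take
$$F=Z_0N,\qquad N=(2n)^{-1/2}\sum_{k=1}^n(Z_k^2-1),$$
with $Z_0$ an independent standard Gaussian variable. Then $\mathbb EF^2=1$ and $\mathbb EF^4=9+36/n$. The density of $N$ is positive at zero, so $\mathbb E|N|^{-1}=\infty$. As in Section S.1, $F$ has no bounded density. ∎
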